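\documentclass[12pt,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\uS}{\hat{u}^{S}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{The Value of an Additional Message: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An expert with few messages at her disposal may gain from having one more. Aybas and Turkel show that in Bayesian persuasion with nonnegative sender payoffs and $k\ge2$ messages, this gain is at most $2/(k-1)$ times the current value, and that the constant is sharp. We give simpler proofs of both statements. The bound follows by keeping the $k-1$ messages that contribute most to the sender's payoff and pooling the others. The same step shows that $k$ messages secure a fraction $(k-1)/m$ of the value of any $m>k$ messages, which improves on their fraction $k(k-1)/(m(m-1))$ when $m\ge k+2$. Equality is attained, at a suitable prior, in belief-threshold games with $n$ states and threshold $T\in[m/n,1)$. The proof of this does not require solving those games in general.
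\end{abstract}

\section{Introduction}

A referee chooses among a few recommendations, and an inspector among a few grades. Anyone who designs such a scale has to ask how much is lost by keeping it short. \citet{AT} pose this question in the persuasion model of \citet{KG11}. Write $V(k,\mu_0)$ for the sender's value with $k\ge2$ messages at prior $\mu_0$, with her lowest interim payoff normalized to zero. Their main result (their Theorem~1) is that
\begin{equation}\label{eq:AT}
V(k+1,\mu_0)-V(k,\mu_0)\ \le\ \frac{2}{k+1}V(k+1,\mu_0)\ \le\ \frac{2}{k-1}V(k,\mu_0),
\end{equation}
and that both inequalities can bind. This paper proves that result from the definitions, by a shorter route.

\head{Value of an additional message.}
The original proof arranges the posteriors of an optimal experiment in a cycle and merges each adjacent pair in turn. It then averages the $k+1$ resulting payoffs by a double count. We replace this with a single relabeling: keep the $k-1$ messages that contribute most, and give all the others one common label. No merged posterior has to be computed, and no optimal experiment has to exist. The argument works from any initial number $m>k$ of messages, so it gives
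\begin{equation}\label{eq:main}
V(k,\mu_0)\ \ge\ \frac{k-1}{m}\,V(m,\mu_0).
\end{equation}
The case $m=k+1$ is \eqref{eq:AT}. For larger $m$, \eqref{eq:main} is stronger than what one obtains by iterating \eqref{eq:AT}.

\head{Belief-threshold games.}
Aybas and Turkel deduce sharpness from their solution of belief-threshold games, which consists of an accounting bound over sets of states and two optimal constructions. We use the same extremal examples but bypass that solution. In these examples, $m$ messages persuade with probability one, while no single persuasive message can have probability above $1/m$. These two facts force equality in \eqref{eq:main}. With $n$ states and threshold $T$, the examples require $T\ge m/n$. For $m=k+1$ this condition is implicit in the original proof, and we show that it cannot be dropped.

\head{Relationship to the literature.}
The model, inequality \eqref{eq:AT}, the use of merging to prove it, and the extremal examples are due to \citet{AT}. Our bound on the probability of a persuasive message is the one-message case of their probability budget.

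The closest antecedent of our selection step is in \citet[Proposition~2.1 and Section~2.4]{DKQ}. They designate the least valuable of $M$ signals as a ``garbage'' signal and observe that ignoring its payoff costs at most a fraction $1/M$. They do so to simplify the objective at a fixed number of signals. We apply the same idea to several messages at once and pool them, which compares different capacities. They also give examples in which $M$ signals earn only a fraction $O(M/n)$ of the unconstrained value with $n$ states, so a loss of linear order was already known to occur.

\citet[Section~5]{GHHS} prove that $k$ signals secure a tight fraction $k/n$ of the unconstrained value in symmetric instances with $n$ actions, and they obtain guarantees of the same order for independent instances. Inequality \eqref{eq:main} has the slightly smaller numerator $k-1$ but needs neither symmetry nor independence. Keeping the larger contribution and discarding the rest also underlies the two-signal bound for interval partitions in \citet[Theorem~1]{BCC}. The device is thus a familiar one, and we claim no priority for it. Our contribution is to show that it yields the Aybas--Turkel bound directly, with the sharp constant for every pair of capacities $2\le k<m$.

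\section{The Model}

\textbf{Primitives.}
A sender (she) and a receiver (he) hold a common prior $\mu_0$ on a finite set $\Omega$. At belief $\mu$ the receiver takes an optimal action, resolving indifference in the sender's favor. Her resulting expected payoff is $\uS(\mu)$. For the general bound we assume only that $\uS:\Delta(\Omega)\to\mathbb R$ is bounded and \emph{nonnegative}. This covers the normalization $\min_\mu\uS(\mu)=0$ used by Aybas and Turkel.\footnote{For a bounded payoff of arbitrary sign, apply Theorem~\ref{thm:bound} to $\uS-\inf\uS$. This replaces each $V$ by $V-\inf\uS$ and gives the unnormalized statement in their appendix.}

\head{Coarse communication.}
A $k$-message experiment is a map $\pi:\Omega\to\Delta(\{1,\dots,k\})$. Some messages may go unused. Message $i$ has probability $\tau_i=\sum_\omega\mu_0(\omega)\pi(i\mid\omega)$. If $\tau_i>0$, its posterior $\mu_i$ is determined by
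\begin{equation}\label{eq:bayes}
\tau_i\,\mu_i(\omega)=\mu_0(\omega)\,\pi(i\mid\omega).
\end{equation}

\head{Sender's payoff.}
The \emph{contribution} of message $i$ is $w_i:=\tau_i\uS(\mu_i)$, with $w_i:=0$ if $\tau_i=0$. It is nonnegative, and it depends on the experiment only through $\pi(i\mid\cdot)$. The value $V(k,\mu_0)$ is the supremum of $w_1+\dots+w_k$ over all $k$-message experiments.\footnote{Aybas and Turkel optimize over distributions of posteriors with mean $\mu_0$ and at most $k$ support points. Equation \eqref{eq:bayes} converts an experiment into such a distribution and, on the support of $\mu_0$, converts it back. The two definitions of $V$ therefore agree.}

\section{Value of Communication Capacity}

\textbf{Value of an additional message.}
Our first result compares any two capacities and contains the Aybas--Turkel bound as the case of adjacent ones.

\begin{theorem}\label{thm:bound}
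Let $\uS$ be bounded and nonnegative. For every prior $\mu_0$ and all integers $2\le k<m$,
\[
V(k,\mu_0)\ \ge\ \frac{k-1}{m}\,V(m,\mu_0).
\]
In particular, \eqref{eq:AT} holds for every $k\ge2$, and if one of its inequalities binds, so does the other.
\end{theorem}

The reason is that the best $k-1$ of $m$ messages earn at least their proportional share of the payoff. The sender can keep them intact, provided she reserves one message for all remaining occasions. At worst, that message earns nothing. This also explains the $2$ in \eqref{eq:AT}: passing from $k+1$ messages to $k$ puts only the two smallest contributions at risk. The proof is in Appendix~\ref{app:bound}.

\head{Distant capacities.}
By iterating \eqref{eq:AT}, \citet[Corollary~1]{AT} obtain the fraction
\[
\frac{k(k-1)}{m(m-1)}=\frac{k-1}{m}\cdot\frac{k}{m-1}.
\]
Theorem~\ref{thm:bound} removes the last factor. Iteration writes off a pooled message at every step, although one pooled message is enough. For example, two messages secure $1/8$ of the value of eight, where iteration guarantees $1/28$.

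\section{Belief-Threshold Games}

The following games were introduced by \citet[Section~5]{AT}. There are states $\omega_1,\dots,\omega_n$ and a threshold $T<1$. A default action pays both players zero. For each $j$ there is a risky action that pays the sender $1$, and pays the receiver $1/T-1$ in state $\omega_j$ and $-1$ otherwise. The receiver's expected payoff from that action is $\mu(\omega_j)/T-1$, so
\[
\uS(\mu)=\mathbf 1\Bigl\{\max_j\mu(\omega_j)\ge T\Bigr\}.
\]
We take $T>1/n$, since otherwise $\uS$ is constant. The minimum of $\uS$ is then zero, as the normalization requires. Call message $i$ \emph{persuasive} if $\tau_i>0$ and $\uS(\mu_i)=1$. The sender's payoff is the total probability of persuasive messages.

\head{Tightness of Theorem~\ref{thm:bound}.}
For a given $m$, one prior attains the bound at all smaller capacities.

\begin{theorem}\label{thm:tight}
Let $2\le k<m<n$ and $T\in[m/n,1)$. Let $\mu_0$ assign probability $T/m$ to each of $\omega_1,\dots,\omega_m$ and divide the remaining probability equally among the other states. Then
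\[
V(m,\mu_0)=1\qquad\text{and}\qquad V(k,\mu_0)=\frac{k-1}{m}.
\]
In particular, whenever $2\le k\le n-2$ and $T\in[(k+1)/n,1)$, there is a prior at which both inequalities in \eqref{eq:AT} bind.
\end{theorem}

No state has prior probability above $T/m$, so no persuasive message has probability above $1/m$. With fewer than $m$ messages, one must therefore be spent on the default. We do not need a separate construction for $k$ messages, because Theorem~\ref{thm:bound} supplies the matching lower bound.

\head{The range of thresholds.}
Theorems~\ref{thm:bound} and~\ref{thm:tight} complete the proof of the Aybas--Turkel theorem. Their tightness statement (their Corollary~3) displays no condition on $T$. Its proof, however, uses a prior whose $n$ entries are all at most $T/(k+1)$, and this requires $T\ge(k+1)/n$. The next result confirms that Theorem~\ref{thm:tight} covers every threshold in $(1/n,1)$ at which equality is possible. It is not used in the proof of either theorem.

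\begin{Proposition}\label{prop:range}
Let $2\le k<m<n$ and $T\in(1/n,m/n)$. In the belief-threshold game, inequality \eqref{eq:main} is strict at every prior.
\end{Proposition}

\section{Conclusion}

A sender with nonnegative payoffs who must cut her language from $m$ messages to $k\ge2$ can keep her best $k-1$ messages and pool the rest. This secures a fraction $(k-1)/m$ of her value, and belief-threshold games show that no larger fraction holds in general. The tight bound of Aybas and Turkel is the case $m=k+1$.

\appendix

\section{Proofs}

\subsection{Value of an Additional Message}\label{app:bound}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bound}}]
Take any $m$-message experiment and number its messages so that $w_1\ge\dots\ge w_m$. Send message $k$ whenever the experiment would send one of $k,\dots,m$. The first $k-1$ contributions are unchanged and the new $k$th contribution is nonnegative, so
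\[
V(k,\mu_0)\ \ge\ w_1+\dots+w_{k-1}\ \ge\ \frac{k-1}{m}\,(w_1+\dots+w_m).
\]
Taking the supremum over experiments gives \eqref{eq:main}. For $m=k+1$ this reads $(k-1)V(k+1,\mu_0)\le(k+1)V(k,\mu_0)$, and each inequality in \eqref{eq:AT} is a rearrangement of it.
\end{proof}

\subsection{Belief-Threshold Games}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tight}}]
Send message $j$ in state $\omega_j$ for $j\le m$, and a uniformly random message from $\{1,\dots,m\}$ in every other state. Message $j$ has probability $T/m+(1-T)/m=1/m$, so its posterior puts weight $T$ on $\omega_j$. Hence $V(m,\mu_0)=1$.

Every state has prior probability at most $T/m$, because $(1-T)/(n-m)\le T/m$ is equivalent to $T\ge m/n$. In any experiment, a persuasive message $i$ has $\mu_i(\omega)\ge T$ for some $\omega$, so \eqref{eq:bayes} gives
\[
\tau_i\ \le\ \frac{\mu_0(\omega)}{T}\ \le\ \frac1m .
\]
Since $k<m$ and message probabilities sum to one, at most $k-1$ of $k$ messages can be persuasive. Thus $V(k,\mu_0)\le(k-1)/m$, and Theorem~\ref{thm:bound} gives the reverse inequality. For $m=k+1$, all three terms in \eqref{eq:AT} equal $2/(k+1)$.\footnote{The argument also covers the variant that Aybas and Turkel mention in their proof of tightness. There, risky action $j$ requires $\mu(E_j)\ge T_j$, the events $E_j$ partition $\Omega$, and $\mu_0(E_j)\le T_j/m$ with equality for $j\le m$. Send message $j$ on $E_j$ for $j\le m$, and use the remaining probability to bring each message up to $1/m$. The displayed bound becomes $\tau_i\le\mu_0(E_j)/T_j\le1/m$.}
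\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:range}}]
We adapt the construction in \citet[Section~5.1]{AT}. Number the states so that $p_j:=\mu_0(\omega_j)$ is nonincreasing in $j$, and set
\[
S:=p_1+\dots+p_{k-1}\ge\frac{k-1}{n},\qquad q:=\min\{1,S/T\}\in[S,1].
\]
For $j<k$, send message $j$ in state $\omega_j$. The other states have total probability $1-S\ge q-S$. Assign mass $(q-S)p_j/S$ from them to each message $j<k$, and the remainder to message $k$. Message $j<k$ then has probability $qp_j/S$. If this is positive, its posterior puts weight $S/q\ge T$ on $\omega_j$. Using $nT<m$ and $V(m,\mu_0)\le1$, we obtain
\[
V(k,\mu_0)\ \ge\ q\ \ge\ \min\Bigl\{1,\frac{k-1}{nT}\Bigr\}\ >\ \frac{k-1}{m}\ \ge\ \frac{k-1}{m}\,V(m,\mu_0).\qedhere
\]
\end{proof}

\end{document}
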